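# Online Allocation of Ad Outcomes: The Optimal Ratio of Oracle Algorithms for Sufficiently Small Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the framework of Sumita, Kawase, Fujita and Fukunaga for online video-ad allocation. Each user is assigned an outcome found by an α-approximate oracle, budgets are hard, and no price exceeds an $R$-fraction of a budget. Let $k=\lfloor 1/R\rfloor$. For every α and every $R$ below a positive threshold depending on α, we give a randomized algorithm whose competitive ratio against an oblivious adversary is

$$\alpha\left(1-\Big(1+\frac{1}{\alpha(k+1)}\Big)^{-k}\right).$$

Among algorithms that access outcomes only through the oracle, this ratio is exactly optimal, and no deterministic algorithm attains it. We also give a randomized algorithm that needs no small-bid assumption and is 0.276-competitive when the oracle is exact.

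## 1 Introduction

A streaming service may show several video-ads to one user, so a single decision charges several advertisers. Sumita *et al.* [2017] modeled such decisions as *outcomes*, which are pairs of an allocation and a pricing. Their framework extends the ad-auction problem [Mehta *et al.*, 2007; Buchbinder *et al.*, 2007] and the model of Goel *et al.* [2010], and it covers envy-free pricing.

The performance of their algorithm depends on the bid-to-budget ratio $R$. With an exact oracle, their guarantee tends to the optimal value $1-1/e$ as $R\to0$. It leaves the best ratio open for every fixed $R>0$, and it vanishes at $R=1$. The difficulty is that a price cannot be paid in part, so an advertiser may be left with money that it cannot spend. This paper determines how much this costs when $R$ is fixed and sufficiently small.

### 1.1 Our Contributions

Our results are as follows. Randomized guarantees are against an oblivious adversary.

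- For sufficiently small $R$, we achieve the ratio displayed above with three oracle calls per user (Theorem 2).
- For every $R$, no oracle algorithm exceeds this ratio, and deterministic oracle algorithms stay strictly below it (Theorem 3).
- For every $R\le1$, we strictly improve the guarantee of Sumita *et al.* with one oracle call per user. The new bound is at least 0.276 when $\alpha=1$ (Theorem 4).

**The Exact Ratio.** For $\alpha=1$, our ratio is $1-(\frac{k+1}{k+2})^k=1-\frac1e-\frac{3}{2e}R+O(R^2)$. The earlier guarantee is $1-\frac1e-(1-\frac1{2e})R+O(R^2)$. The linear term can already be corrected by retuning the earlier algorithm (Section 5). The point of Theorem 2 is that it leaves no gap at all. Its threshold on $R$ is extremely small, and we have not optimized it.

**Relationship with Earlier Work.** For ad-auctions with hard budgets, the closest result is that of Yang *et al.* [2024], who give deterministic guarantees against the linear programming (LP) relaxation as functions of $R$. For sufficiently small $R$, our ratio exceeds every possible guarantee of that kind. For $R=1$, Ma *et al.* [2019] obtain a randomized ratio of $1/4$, which Theorem 4 improves in a more general model.

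Ad-auctions with partial payments form a different problem. There the best randomized ratio lies strictly between $1/2$ and $1-1/e$ [Huang *et al.*, 2024; Huang *et al.*, 2026; Panigrahi and Zhang, 2026]. Devanur *et al.* [2013] and Feng and Niazadeh [2022] allocate configurations of ads in models with free disposal.

**Origins of the Techniques.** Our accounting is the primal-dual method of Buchbinder *et al.* Deterministic routing followed by random admission appears in Ma *et al.* Mixing two knapsack policies appears in Han *et al.* [2015], and tracking the distribution of the load appears in Alaei [2014]. We spread a user over several candidates and profit when they coincide, as in Fahrbach *et al.* [2020]. Our hard instances retire advertisers at random, following Karp *et al.* [1990] and Kapralov *et al.* [2013]. The main new ingredients are an inequality for the leftover budget under independent prices (Lemma 3) and a way of creating the randomness it needs without loss.

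### 1.2 Organization

Section 2 defines the problem. Section 3 presents and analyzes the main algorithm. Section 4 proves the impossibility results, Section 5 treats large bids, and Section 6 concludes.

## 2 Outcome Allocation Problem

### 2.1 Setting

Each advertiser $i\in N$ has a budget $B_i$. Users $j=1,\dots,m$ arrive in order, each with a family $\mathcal C_j$ of outcomes. An outcome $c$ allocates a set of advertisers and charges a price $p_{ci}\ge0$ to each of them. The family is *subset-closed*: removing advertisers together with their charges preserves feasibility. Given weights $\delta\in[0,1]^N$, an oracle returns an outcome whose value $\sum_i\delta_ip_{ci}$ is at least α times the maximum, where $\alpha\in(0,1]$. A bound $R\in(0,1]$ with $p_{ci}\le RB_i$ is known in advance.

The algorithm irrevocably chooses one outcome per user, and no budget may be exceeded. Let ALG be its revenue and OPT the offline optimum. It is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\ge c\cdot\mathrm{OPT}$ for every fixed instance and every valid oracle. An *oracle algorithm* learns about $\mathcal C_j$ only through oracle calls, in any number, and chooses a restriction of one of the answers.

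We write LP for the following upper bound on OPT:

$$\max\Big\{\sum_{j,c,i}p_{ci}x_{cj}\ \Big|\ \sum_{j,c}p_{ci}x_{cj}\le B_i\ \ \forall i,\quad \sum_cx_{cj}\le1\ \ \forall j,\quad x\ge0\Big\}.$$

Throughout, $z^+=\max\{z,0\}$ and

$$k=\lfloor1/R\rfloor,\qquad\theta=\frac1{k+1},\qquad\beta=1-(1+\theta/\alpha)^{-k}.$$

Thus $\theta<R\le1/k=\theta+\theta/k$.

### 2.2 Guarantee of Sumita et al.

**Theorem 1** (Sumita *et al.* [2017, Theorem 2])**.** *Let $\gamma=(1+R/\alpha)^{1/R}$. There is a deterministic $\alpha(1-1/\gamma)(1-R)$-competitive oracle algorithm.*

They also give an oracle with $\alpha=1$ for envy-free video-ad allocation. All our algorithms therefore apply to that problem.

## 3 Optimal Randomized Algorithm

### 3.1 Framework

Our algorithms call the oracle $L$ times per user, with weights that do not depend on their random choices. When discussing one advertiser, we omit its index and measure money in units of its budget.

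Let $\delta_{jl}$ and $r_{jl}$ be the advertiser's weight and price in the $l$th call for user $j$. Let $\pi_j$ be its expected payment for that user. Put

$$\bar\delta_j=\frac1L\sum_l\delta_{jl},\qquad A=\sum_j\Big(\pi_j-\frac1L\sum_l\delta_{jl}r_{jl}\Big).$$

**Lemma 1.** *Let $b\ge0$. Suppose that each advertiser has a number $w\le b$ such that*

$$A\ge\alpha\Big(b-w+R\sum_j(w-\bar\delta_j)^+\Big).\tag{1}$$

*Then $\mathbb E[\mathrm{ALG}]\ge\alpha b\cdot\mathrm{LP}$.*

*Proof.* Take a feasible LP solution, and let $o_{ij}=\sum_cp_{ci}x_{cj}/B_i\le R$ and $o_i=\sum_jo_{ij}\le1$. Applying the oracle guarantee to each call gives

$$\mathbb E[\mathrm{ALG}]\ge\sum_iB_i\Big(A_i+\alpha\sum_jo_{ij}\bar\delta_{ij}\Big).$$

We have $\sum_jo_{ij}\bar\delta_{ij}\ge w_io_i-R\sum_j(w_i-\bar\delta_{ij})^+$. By (1), the bracket is at least $\alpha(b-w_i+w_io_i)\ge\alpha bo_i$. ∎

### 3.2 Algorithm

We use the parameters

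$$\kappa=\tfrac12e^{-1/\alpha},\qquad\epsilon=\alpha\kappa/8,\qquad\lambda=\kappa\epsilon\theta/6,\qquad\rho=k^{-3/5}.$$

For the rest of Section 3, $k$ is sufficiently large in terms of α, and the constants in $O(\cdot)$ depend only on α.

A positive price proposed to an advertiser is called an *item*. It is *regular* if it is at least $\epsilon\theta$, and *tiny* otherwise. Each advertiser follows one of two admission policies.

- **Plain** accepts items until one does not fit in the budget. It then closes permanently.
- **Hedge** does the same, except that it skips an item if the item is tiny, Plain would accept it, and the total skipped so far is less than $\epsilon\theta$.

The price proposed for user $j$ is a random variable $X_j$, with mean $\mu_j$. Each advertiser maintains the deterministic numbers

$$v_0=\beta,\qquad v_j=\big((1+\mu_j/\alpha)v_{j-1}-\pi_j/\alpha\big)^+.\tag{2}$$

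Once $v_j=0$, the advertiser is removed from all later oracle answers.

User $j$ is *heavy* for the advertiser if $r_{j1}$ and $r_{j2}$ are both regular. A heavy user $h\le j$ is *recent at time $j$* if $v_{h-1}\le(1+3\rho)v_j$. Let $H_j$ be the number of such users, and set

$$w_j=(1+\rho H_j/k)\,v_j.\tag{3}$$

**Algorithm 1.** Initially each advertiser chooses Hedge with probability ε and Plain otherwise. For each user $j$, do the following.

1. Call the oracle, giving each advertiser its weight $w_{j-1}$.
2. Call it again, with weight $(1-\lambda)w_{j-1}$ if $r_{j1}$ is regular and $w_{j-1}$ otherwise.
3. Call it again, with weight $(1-\rho)w_{j-1}$ if $j$ is heavy and $w_{j-1}$ otherwise.
4. Select one of the three answers uniformly at random. If it is the third, remove with probability ρ each advertiser for which $j$ is heavy.
5. Propose the resulting prices $X_j$, and allocate the advertisers whose policies accept.
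6. Update (2) and (3).

The expectations in (2) are over all random choices, including past ones. Hence the weights are deterministic. For each advertiser the $X_j$ are independent, and

$$\Pr[X_j<\epsilon\theta]\ge\rho/3.\tag{4}$$

For integer prices, $\pi_j$ can be computed in pseudo-polynomial time by maintaining the joint distribution of the states of the two policies.

Our main result is the following.

**Theorem 2.** *For every $\alpha\in(0,1]$ there is $k_0$ such that, whenever $\lfloor1/R\rfloor\ge k_0$, Algorithm 1 satisfies $\mathbb E[\mathrm{ALG}]\ge\alpha\beta\cdot\mathrm{LP}$. In particular, it is αβ-competitive.*

Feasibility follows from subset-closedness and the admission policies. We prove the ratio in three steps:

- under independent proposals, the loss from leaving more than θ unspent is negligible against the gain from leaving less (Lemmas 2 and 3);
- consequently, the discounted payments of an advertiser reach β, and $v_j$ decreases (Lemmas 4 and 5);
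- the saving in the second call pays for the extra weight in (3), which in turn compensates for the lower weight in the third call.

### 3.3 Analysis

A *bin* is a finite multiset $Z\subset(0,1/k]$ whose *gap* $g=1-\sum_{x\in Z}x$ lies in $[0,1/k)$. It has at least $k$ items. Define its *surplus*, *shortfall*, *defect* and *value* by

$$s=(\theta-g)^+,\quad u=(g-\theta)^+,\quad d=(\theta-\min Z)^+,\quad F=1-\prod_{x\in Z}(1+x/\alpha)^{-1}.$$

Note that $s,d\le\theta$ and $u\le\theta/k$.

**Lemma 2.** *Every bin satisfies $F\ge\beta+\kappa s-(u+\theta d)/\alpha^2$. In particular, $F\ge\beta+\kappa s-O(\theta^2)$.*

*Proof.* Let $\ell(x)=\ln(1+x/\alpha)$, and let $a_0+a_1x$ be its chord over $[\theta-d,1/k]$. Concavity and $\ell(0)=0$ give $a_0\ge0$, and we have $1/2\le a_1\le1/\alpha$. Since $|\ell''|\le\alpha^{-2}$, the chord at θ is at least $\ell(\theta)-d\theta/(2k\alpha^2)$. Using $|Z|\ge k$ and $1-g=k\theta+s-u$, we obtain

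$$\sum_{x\in Z}\ell(x)-k\ell(\theta)\ge a_1(s-u)-\frac{\theta d}{2\alpha^2}.$$

Both terms on the left lie in $[0,1/\alpha]$. By the mean value theorem, $F-\beta$ equals the left side times a factor in $[e^{-1/\alpha},1]$. ∎

For a sequence ω in $[0,1/k]$ with infinite sum, let $\tau(\omega)$ be the first index at which the partial sum exceeds 1. The nonzero entries before τ form *the bin of ω*.

**Lemma 3.** *Let $K=6k^{3/5}$. Let $Y_1,Y_2,\dots$ be independent and finitely supported in $\{0\}\cup[\epsilon\theta,1/k]$, with $\Pr[Y_j=0]\ge1/K$. Suppose that almost surely infinitely many are nonzero. Then their bin satisfies*

$$\mathbb E[u+\theta d]\le O(k^{-2/5})\,\mathbb E[s].$$

*Proof.* The bin has at most $1/(\epsilon\theta)$ items. Call a position *vacant* if its entry is 0, and write $\omega-T$ for ω with the positions in $T$ made vacant. We use two observations.

**(I)** Inserting a regular item $x\le g$ at a vacant position before τ leaves τ unchanged. The new surplus is at least $\epsilon\theta-\theta/k\ge\epsilon\theta/2$.

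**(D)** If the bin has an item of size at most $\theta-y$ at position $j$, where $y>0$, then $\max\{s(\omega),s(\omega-j)\}\ge\epsilon y/2$. Indeed, either the gap of $\omega-j$ is less than $\theta-y$, or (I) applies to reinserting the item.

*Step 1: counting insertions and deletions.* Let $o_j(x)=\Pr[Y_j=x]/\Pr[Y_j=0]$. By independence, every function $f\ge0$ satisfies

$$\mathbb E[f(Y);\,Y_j=x]=o_j(x)\,\mathbb E[f(Y\text{ with }x\text{ at position }j);\,Y_j=0].\tag{5}$$

This is a discrete form of Mecke's formula. For a threshold $z$, define

$$\Lambda_z(\omega)=\sum_{j<\tau,\ \omega_j=0}\ \sum_{0<x\le z}o_j(x).$$

Each inner sum is at most $K$. By (5), (I) and Markov's inequality,

$$\mathbb E[\Lambda_z;\,g\ge z]\le\sum_j\Pr[Y_j\ne0,\ j<\tau,\ s\ge\epsilon\theta/2]\le\frac{2\,\mathbb E[s]}{\epsilon^2\theta^2}.$$

Therefore

$$\Pr[g\ge z,\ \Lambda_z>K]\le O(k^2/K)\,\mathbb E[s].\tag{6}$$

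Next, let $T$ range over the $t$-element sets of bin positions holding items of size at most $z$. We claim that every $f\ge0$ satisfies

$$\mathbb E\Big[\sum_Tf(Y-T);\ \Lambda_z\le K\Big]\le((t+1)K)^t\,\mathbb E[f(Y)].\tag{7}$$

By (5), the left side equals $\mathbb E[f(Y)W(Y)]$, where $W(\omega)$ is a sum of products $\prod_{j\in T}o_j(x_j)$. The sum runs over the ways of filling $t$ vacant positions of ω with items $x_j\le z$ so that the result has these items in its bin and has $\Lambda_z\le K$.

Fix ω. If such results exist, choose one, $\omega^*$, with the largest τ. This is possible because filling cannot increase τ. Every position used in the sum is vacant in ω and precedes $\tau(\omega^*)$. Over these positions and over $0<x\le z$, the total of $o_j(x)$ is at most $\Lambda_z(\omega^*)+tK\le(t+1)K$. This bounds $W$ and proves (7).

*Step 2: the defect.* Fix $y\in(0,\theta]$ and put $z=\theta-y$. Suppose that $d\ge y$ and $s<\epsilon y/2$. Then $g\ge z$, and by (D), deleting a smallest item gives surplus at least $\epsilon y/2$. Applying (6), and (7) with $t=1$, yields

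$$\Pr[d\ge y]\le(1+2K)\Pr[s\ge\epsilon y/2]+O(k^2/K)\,\mathbb E[s].$$

Integration over $y$ gives $\theta\,\mathbb E[d]\le O(K/k+1/K)\,\mathbb E[s]$.

*Step 3: the shortfall.* Let $\Delta=\sum_{x\in Z}(\theta-x)^+$. If $u>0$, then $s=0$, and $|Z|\ge k$ implies

$$\Delta\ge u+\sum_{x\in Z}(x-\theta)^+.\tag{8}$$

Let $\mathcal G$ be the event that $u>0$, $\Lambda_\theta\le K$ and $\Delta\ge ku/4$. On $\mathcal G$, observation (D) gives $\sum_js(Y-j)\ge\epsilon\Delta/2\ge\epsilon ku/8$, where $j$ ranges over the bin items of size at most θ. By (7),

$$\mathbb E[u;\mathcal G]\le O(K/k)\,\mathbb E[s].$$

For $y>0$, let $\mathcal E_y$ be the event that $\mathcal G$ fails and $u/2\le y\le u$. Then

$$\mathbb E[u;\mathcal G^c]=2\int_0^{\theta/k}\Pr[\mathcal E_y]\,dy.$$

Put $z=\theta+y$, so that $g\ge z$ on $\mathcal E_y$. By (6), the part with $\Lambda_z>K$ contributes $O(1/K)\,\mathbb E[s]$ to the integral.

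On the remaining part, $\Lambda_\theta\le\Lambda_z\le K$, and hence $\Delta<ku/4$. By (8), fewer than $k/2$ items exceed $\theta+u/2$. So more than $k/2$ items have size at most $z$.

Also by (8), a smallest item, say at position $j$, has size at most $\theta-\epsilon\theta y$. Let $T$ be any set of five other bin items of size at most $z$. Position $j$ remains in the bin of $Y-T$. By (D), either $Y-T$ or $Y-T-j$ has surplus at least $\epsilon^2\theta y/2$. Using (7) with $t=5$ and $t=6$ gives

$$\binom{\lfloor k/2\rfloor}{5}\Pr[\mathcal E_y,\ \Lambda_z\le K]\le\big((6K)^5+(7K)^6\big)\Pr[s\ge\epsilon^2\theta y/2].$$

This part therefore contributes $O(K^6/k^4)\,\mathbb E[s]$ to the integral. Each of $K/k$, $1/K$ and $K^6/k^4$ is $O(k^{-2/5})$. ∎

We now allow tiny items and return to payments.

**Lemma 4.** *Let $X_1,X_2,\dots\in[0,1/k]$ be independent and finitely supported. Suppose that they satisfy (4) and $\sum_j\Pr[X_j\ge\epsilon\theta]=\infty$. Put $D_j=\prod_{l\le j}(1+\mu_l/\alpha)^{-1}$. If Hedge is used with probability ε and Plain otherwise, then*

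$$\frac1\alpha\sum_jD_j\pi_j\ge\beta.$$

*Proof.* Define a product measure $Q$ by

$$Q(X_j=x)=\Pr[X_j=x]\,\frac{1+x/\alpha}{1+\mu_j/\alpha}.$$

Let $\Pi_j=\prod_{l\le j}(1+X_l/\alpha)$. The density of $Q$ on the first $j$ coordinates is $\Pi_jD_j$. Hence, for either policy,

$$\frac1\alpha\sum_jD_j\pi_j=\mathbb E_Q[f],\qquad\text{where } f=\sum_{j\text{ accepted}}\frac{X_j}{\alpha\Pi_j}.\tag{9}$$

Let $Y$ be $X$ with its tiny items replaced by 0. Each one-coordinate density is at least $1/2$, so $Y$ satisfies the hypotheses of Lemma 3 under $Q$. Let $s,u,d$ refer to the bin of $Y$, and let the subscripts $P$ and $H$ refer to the two policies. By Lemma 3, it suffices to prove the pathwise bound

$$\bar f:=(1-\epsilon)f_P+\epsilon f_H\ge\beta+\frac{\epsilon\kappa}{4}s-\frac{u+\theta d}{\alpha^2}.\tag{10}$$

Each policy accepts a bin. Let $F_P,F_H$ be their values, and let $\sigma<2\epsilon\theta$ be the total skipped by Hedge. The sum in (9) telescopes for Plain, so $f_P=F_P$. Skipped items enlarge each $\Pi_j$ by a factor of at most $e^{\sigma/\alpha}$, so $f_H\ge F_H-\sigma/\alpha$.

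Suppose first that Hedge accepts the item at which Plain closes. Then the final gap of Hedge is less than σ. Lemma 2 gives

$$f_H\ge\beta+\kappa(\theta-\sigma)-\sigma/\alpha-O(\theta^2)\ge\beta+\kappa\theta/2-O(\theta^2)$$

and $f_P\ge\beta-O(\theta^2)$. Thus $\bar f\ge\beta+\epsilon\kappa\theta/4$, which implies (10).

Otherwise both policies close at the same item. The bin of Plain is then that of Hedge together with the skipped items. Hence $F_P-F_H\ge e^{-1/\alpha}\sigma/\alpha\ge2\kappa\sigma$, and

$$\bar f\ge F_H+\big(2\kappa(1-\epsilon)-\epsilon/\alpha\big)\sigma\ge F_H+\kappa\sigma.$$

If $\sigma\ge\epsilon\theta$, Lemma 2 again gives $\bar f\ge\beta+\epsilon\kappa\theta/4$. The same holds if the closing item is tiny, because the gap of Hedge is then less than $\epsilon\theta$.

In the remaining case, Hedge skipped every tiny item and closed at a regular one. Its bin is the bin of $Y$, and (10) follows from Lemma 2. ∎

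**Lemma 5.** *In Algorithm 1, $v_j\le(1-\kappa\mu_j/\alpha)v_{j-1}$ for all $j$.*

*Proof.* We may assume $v_{j-1}>0$. Then (2) gives $D_{j-1}v_{j-1}=\beta-\frac1\alpha\sum_{l<j}D_l\pi_l$.

Fix $r\in(0,1/k]$. Consider a hypothetical continuation of $X_1,\dots,X_{j-1}$ by independent variables, each equal to $\max\{r,\epsilon\theta\}$ or 0 with equal probability. For this sequence, Lemma 4 gives

$$v_{j-1}\le\frac1\alpha\sum_{l\ge j}\frac{D_l}{D_{j-1}}\pi_l.$$

Condition on the policy and on $X_1,\dots,X_{j-1}$. The conditional contribution to the right side is zero unless the policy is open and has room for $r$. It is always at most $1-e^{-1/\alpha}=1-2\kappa$, by (9) applied to the continuation, since the accepted items total at most 1. So the policy is open with room for $r$ with probability at least $v_{j-1}/(1-2\kappa)$.

Hedge skips an item only on histories on which Plain accepts it. Therefore an item $r$ at time $j$ is accepted with probability at least

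$$\frac{1-\epsilon}{1-2\kappa}\,v_{j-1}\ge(1+\kappa)v_{j-1}.$$

This holds for every $r$, and the actual $X_j$ is independent of the past. So $\pi_j\ge(1+\kappa)\mu_jv_{j-1}$, and the claim follows from (2). ∎

*Proof of Theorem 2.* We verify (1) with $b=\beta$ and $w=w_m$.

*Monotonicity.* If $r_{j1}$ is regular, then $\mu_j\ge\epsilon\theta/3$, and Lemma 5 gives $v_j\le(1-2\lambda)v_{j-1}$. Since $H_j\le H_{j-1}+1$,

$$w_j\le(1+\rho/k)(1-2\lambda)w_{j-1}\le(1-\lambda)w_{j-1}.$$

If $r_{j1}$ is not regular, then $H_j\le H_{j-1}$ and $w_j\le w_{j-1}$. Hence $w_m\le\beta$. Moreover, every weight is at least $w_m$, except possibly the third weight of a heavy user.

*The third weights.* Each heavy user multiplies $v$ by at most $1-2\lambda$. Thus $2\lambda H_m\le3\rho$, so $H_m\le k$ and $w_m\le(1+\rho)v_m$.

If a heavy user $h$ is not recent at time $m$, its third weight is at least $(1-\rho)(1+3\rho)v_m\ge w_m$. If it is recent, then $w_m-\bar\delta_h\le\rho w_m/3\le\rho v_m$. Therefore

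$$R\sum_j(w_m-\bar\delta_j)^+\le\rho H_mv_m/k=w_m-v_m.$$

It remains to show that $A\ge\alpha(\beta-v_m)$.

*The cost of (3).* By (2), $\pi_j\ge\mu_jv_{j-1}+\alpha(v_{j-1}-v_j)$. The factor $1-\rho$ in the third weight matches the removal in Step 4, so $\frac13\sum_l\delta_{jl}r_{jl}\le\mu_jw_{j-1}$. For a heavy user, the second call leaves slack at least $\lambda\epsilon\theta v_{j-1}/3$ in this inequality. Summing over users gives

$$A\ge\alpha(\beta-v_m)+\sum_{h\text{ heavy}}\Big(\frac{\lambda\epsilon\theta}{3}v_{h-1}-\frac\rho k\sum_{j\in J_h}\mu_jv_{j-1}\Big),\tag{11}$$

where $J_h$ is the set of $j\le m$ such that $h$ is recent at time $j-1$.

If $J_h$ is nonempty, it is an interval $\{h+1,\dots,j'\}$. Apply Lemma 5 to all its terms but the last, and use $\mu_{j'}\le1/k$ for the last. This gives

$$\sum_{j\in J_h}\mu_jv_{j-1}\le\frac\alpha\kappa(v_h-v_{j'-1})+\frac{v_{h-1}}k\le\Big(\frac{3\alpha\rho}{\kappa}+\frac1k\Big)v_{h-1}.$$

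In each bracket of (11), the positive term is $\Omega(k^{-2})v_{h-1}$ and the negative term is $O(k^{-11/5})v_{h-1}$. All brackets are therefore nonnegative, and Lemma 1 completes the proof. ∎

## 4 Limits of Online Algorithms

**Theorem 3.** *The following hold for all $\alpha,R\in(0,1]$.*

*(a) No randomized oracle algorithm has competitive ratio above αβ. For $\alpha=1$, even an algorithm that sees all of $\mathcal C_j$ cannot guarantee a fraction of LP above β.*

*(b) No randomized algorithm, even one that sees all of $\mathcal C_j$, has competitive ratio above $1-(1-\theta^2)(1+\theta)^{-k}$.*

*(c) No deterministic oracle algorithm has competitive ratio above $\alpha\big(1-(1+\frac{1-R}{\alpha k})^{-k}\big)$, which is less than αβ. For $\alpha=1$, this bound also holds against LP for all deterministic ad-auction algorithms.*

By (a), Theorem 2 is exact. By (b), dropping the oracle restriction gains less than $R^2$ when $\alpha=1$. Part (c) is a routine adaptation of the adversary of Kalyanasundaram and Pruhs [2000], included only for comparison.

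For (a) and (b), take $n$ advertisers with unit budgets, all initially active. Fix positive integers $h$, $T$ and $a<b$ with $\alpha a\ge1$. Phase $t=1,\dots,T$ has prices $r_{t1},\dots,r_{th}\le R$ with sum $\alpha a$, and proceeds as follows.

1. Each active advertiser joins one of $b$ blocks, independently and uniformly.
2. Then $h$ users arrive. For each block, the $l$th user has a *visible* outcome that charges $r_{tl}$ to every member of that block.
3. A uniformly random set of $a$ blocks becomes inactive.

The $l$th user also has a *hidden* outcome that charges $r_{tl}/(\alpha a)$ to every member of those $a$ blocks. All families are closed under restriction.

The oracle returns a best visible outcome, breaking ties by block index. This is an α-approximation, and it reveals nothing about Step 3. The hidden outcomes exhaust the budget of every advertiser that becomes inactive, so

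$$\mathbb E[\mathrm{OPT}]\ge n\big(1-(1-a/b)^T\big).$$

**Lemma 6.** *Give each advertiser a state determined by its payment history, initially $\xi_0$. Let $V,z_1,\dots,z_h$ be bounded nonnegative functions of the state with $\sum_lz_l\le aV$. Suppose that whenever an advertiser moves from ξ to $\xi'$ during a phase, paying a total of $P$ for a set $U$ of users,*

$$P+V(\xi')-V(\xi)\le\sum_{l\in U}z_l(\xi).$$

*Then every algorithm that sees and uses only visible outcomes and their restrictions has $\mathbb E[\mathrm{ALG}]\le(nV(\xi_0)+O(\sqrt n))/(1-a/b)$, with a constant independent of $n$.*

*Proof.* Let $\Phi_t$ be the sum of $V$ over active advertisers at the start of phase $t$. Let $\Phi'_t$ be this sum just before Step 3, and let $P_t$ be the revenue of the phase.

Condition on the past. The variances of the $b$ block sums of $z_l$ total $O(n)$. So the largest block sum has expectation at most $\frac1b\sum_iz_l(\xi_i)+O(\sqrt n)$, where $i$ ranges over active advertisers. Each user charges within one block, and hence

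$$\mathbb E[P_t+\Phi_t']\le(1+a/b)\,\mathbb E[\Phi_t]+O(\sqrt n).$$

Since $\mathbb E[\Phi_{t+1}]=(1-a/b)\,\mathbb E[\Phi'_t]$, we obtain $(1-a/b)\,\mathbb E[P_t]\le\mathbb E[\Phi_t-\Phi_{t+1}]+O(\sqrt n)$. Summing over $t$ proves the lemma. ∎

Letting $n$, then $T$, then $b$ tend to infinity bounds the competitive ratio by $V(\xi_0)$.

*Proof of Theorem 3.* **(a)** Choose $r\in(\theta,R]$ with $r/\alpha$ rational, and write $r/\alpha=a/h$ with $\alpha a\ge1$. Let every price be $r$. An advertiser can pay at most $k$ times. Its state is the number $q$ of payments it can still make. Put $V_q=\alpha(1-(1+r/\alpha)^{-q})$, so that

$$r+V_{q-1}-V_q=(r/\alpha)V_q.\tag{12}$$

Since $V_q$ is increasing in $q$, Lemma 6 applies with $z_l=(r/\alpha)V_q$. The ratio is at most $V_k$, which tends to αβ as $r\downarrow\theta$.

For $\alpha=1$, each hidden outcome is an average of visible ones. Deleting the hidden outcomes therefore preserves the lower bound on LP, which proves the second claim.

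**(b)** Take $\alpha=a=1$ and $h=k+1$. Every hidden outcome is now visible, so seeing $\mathcal C_j$ gives no further information. For small $\zeta>0$, let $\zeta_t=\zeta(k^2+1)^{-t}$. The first user of phase $t$ has the *low* price $\theta-k\zeta_t$. The other $k$ users have the *high* price $\theta+\zeta_t$.

An advertiser can pay at most $k+1$ times. If its first payment is high and occurs in phase $t$, it can pay at most $k$ times, because $k+1$ payments would total at least $1+\zeta_t-k^2\zeta_{t+1}>1$. After the first payment, its state is the number $q$ of further payments that these bounds allow.

Count each payment as θ for now, and define $V_q$ and $z_l$ as in (a) with $r=\theta$. For the initial state, put $\Delta=\theta(V_k-V_{k-1})$ and

$$V(\xi_0)=V_k+\Delta=\theta+k\theta V_{k-1},\qquad z_1=\theta,\qquad z_2=\dots=z_h=\theta V_{k-1}.$$

Consider the increase of payment plus $V$, starting from $\xi_0$ and using (12). A high first payment contributes $\theta V_{k-1}$. A low first payment contributes $\theta-\Delta$, and the payment after it contributes $\theta V_{k-1}+\Delta$. Every other payment contributes at most $\theta V_{k-1}$.

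Thus Lemma 6 applies after multiplying $V$ and all $z_l$ by $1+\zeta/\theta$ to cover the true prices. Letting $\zeta\to0$ gives the bound $V_k+\Delta=1-(1-\theta^2)(1+\theta)^{-k}$.

**(c)** Choose $r\in((1-R)/k,\theta)$, and again take $n$ unit budgets. There are $k+1$ stages, with prices $r_1=\dots=r_k=r$ and $r_{k+1}=R$. Stage $t$ starts with a pool of the $n_t$ advertisers that paid in all earlier stages.

Each user can charge $r_t$ to any one member of the pool, and an advertiser that pays leaves the pool. The stage ends as soon as its number $h$ of users satisfies $h\ge1/R$ and $hr_t\ge\alpha|\text{pool}|$. Give each of these users a hidden outcome charging $1/h$ to every advertiser left in the pool. An oracle that never returns it is still α-approximate. Since the algorithm is deterministic, this defines a fixed instance.

Nobody can pay in the last stage, because $kr+R>1$. So every advertiser is left in some pool, and $\mathrm{OPT}=n$. For $t\le k$, the stopping rule gives $n_{t+1}\le h\le(\alpha/r)(n_t-n_{t+1})+O(1)$. Hence

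$$\mathrm{ALG}=r\sum_{t=1}^kn_{t+1}\le\alpha\big(1-(1+r/\alpha)^{-k}\big)n+O(1).$$

Let $n\to\infty$ and then $r\downarrow(1-R)/k$. For $\alpha=1$, the instance without hidden outcomes is an ad-auction instance with $\mathrm{LP}=n$. ∎

## 5 Large Bids

**Theorem 4.** *For all $\alpha,R\in(0,1]$, there is a randomized algorithm with one oracle call per user whose expected revenue is at least*

$$\max\Big\{\alpha(1-\gamma^{R-1}),\ \frac{2\alpha}{3+2\alpha+\sqrt{1+4\alpha^2}}\Big\}\cdot\mathrm{LP}.$$

For $R<1$, the first term exceeds the ratio in Theorem 1, because $1-\gamma^{-t}$ is strictly concave in $t$. It comes from a routine retuning of that algorithm. The second term does not depend on $R$. At $\alpha=R=1$ it equals $(5-\sqrt5)/10>0.276$, while the limit in Theorem 3(a) is $1/3$.

*Proof.* Each advertiser keeps a deterministic weight $v$, initially $b$. On a price $r$, it moves to some $v'\in[0,v]$ and pays at least $rv+\alpha(v-v')$ in expectation. Any such rule satisfies (1), with $w$ equal to the final weight. We give one rule for each term.

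*First term.* Let $b=1-\gamma^{R-1}$. Accept while $v>0$, and set $1-v'=\min\{1,(1-v)(1+r/\alpha)\}$. The payment condition is immediate. Since $1+r/\alpha\ge\gamma^r$ for $r\le R$, a positive weight means that less than $1-R$ has been spent. So the price fits.

*Second term.* Put $x=r/\alpha$. In these units the budget is $1/\alpha$, and the required payment is $xv+v-v'$. Write $\phi=1/v-1$ and $\psi(\phi)=1/\phi+1/(\phi-1)$. While $v>0$, we maintain $\phi>1$ and a number $c\ge\psi(\phi)$.

Initially $c=1/\alpha$ and $\phi=(1+2\alpha+\sqrt{1+4\alpha^2})/2$. Then $c=\psi(\phi)$, and $\alpha b$ is the second term. Let $z=v(1+1/c)$, which is initially at most 1. Draw $U$ uniformly from $[0,1]$ once, and proceed as follows until $v=0$.

- If $x>c$, accept if and only if $U\le z$, and set $v'=0$. The expected payment is $xz\ge xv+v$.
- If $1/\phi\le x\le c$, accept and set $v'=0$. The payment is $x\ge xv+v$.
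- If $x<1/\phi$, put $c'=c-x$, $h=1+1/c'$ and $v'=v(1-x\phi)/(1-xh)$. Accept if and only if $U>z'=v'h$. The expected payment is $x(1-v'h)=xv+v-v'$.

We check the invariants in the third case. There $c'\ge1/(\phi-1)+1/\phi-x$, so

$$\phi-h\ge\frac{(\phi-1)(1-x\phi)}{\phi c'}>0.$$

Thus $v'>0$. With $t=x/c'$, and using $1+c\ge\phi/(\phi-1)$,

$$\frac v{v'}=1+\frac{x(\phi-h)}{1-x\phi}\ge1+\frac{t(\phi-1)}\phi\ge1+\frac t{1+c}=\frac h{1+1/c}.$$

Hence $v'\le v$ and $z'\le z$. The first inequality also gives $\phi'\ge\phi'':=\phi+t(\phi^2-1)/\phi$. A direct calculation shows

$$\psi(\phi)-(1+t)\psi(\phi'')=\frac t{\phi(\phi''-1)}-\frac t{\phi^2\phi''}\ge0.$$

Therefore $\psi(\phi')\le c/(1+t)=c'$.

Finally, the remaining budget is at least $c$ while $v>0$. Since $z$ never increases, nothing has been spent when $U\le z$. So every accepted price fits. ∎

## 6 Conclusion

We determined the optimal competitive ratio of randomized oracle algorithms in the framework of Sumita *et al.*, for every α and all sufficiently small $R$. In this range it depends on $R$ only through $\lfloor1/R\rfloor$. It remains open how far the formula extends toward large bids. Our impossibility results concern the general framework, so it is also open whether the structure of envy-free pricing permits a better ratio.

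## References

[Alaei, 2014] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2), 2014.

[Buchbinder *et al.*, 2007] N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, pages 253–264, 2007.

[Devanur *et al.*, 2013] N. R. Devanur, Z. Huang, N. Korula, V. S. Mirrokni, and Q. Yan. Whole-page optimization and submodular welfare maximization with online bidders. In *EC*, 2013.

[Fahrbach *et al.*, 2020] M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam. Edge-weighted online bipartite matching. In *FOCS*, 2020.

[Feng and Niazadeh, 2022] Y. Feng and R. Niazadeh. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

[Goel *et al.*, 2010] A. Goel, M. Mahdian, H. Nazerzadeh, and A. Saberi. Advertisement allocation for generalized second-pricing schemes. *Operations Research Letters*, 38(6):571–576, 2010.

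[Han *et al.*, 2015] X. Han, Y. Kawase, and K. Makino. Randomized algorithms for online knapsack problems. *Theoretical Computer Science*, 562, 2015.

[Huang *et al.*, 2024] Z. Huang, Q. Zhang, and Y. Zhang. AdWords in a panorama. *SIAM Journal on Computing*, 53(3):701–763, 2024.

[Huang *et al.*, 2026] Z. Huang, K. Patton, P. Yang, and J. Zhao. Online correlated exponential clocks. arXiv:2611.11133.

[Kalyanasundaram and Pruhs, 2000] B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 233:319–325, 2000.

[Kapralov *et al.*, 2013] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

[Karp *et al.*, 1990] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, pages 352–358, 1990.

[Ma *et al.*, 2019] W. Ma, D. Simchi-Levi, and J. Zhao. The competitive ratio of threshold policies for online unit-density knapsack problems. arXiv:1907.08735.

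[Mehta *et al.*, 2007] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.

[Panigrahi and Zhang, 2026] D. Panigrahi and I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136.

[Sumita *et al.*, 2017] H. Sumita, Y. Kawase, S. Fujita, and T. Fukunaga. Online optimization of video-ad allocation. In *IJCAI*, pages 423–429, 2017.

[Yang *et al.*, 2024] J. Yang, P. Li, A. Wierman, and S. Ren. Online budgeted matching with general bids. arXiv:2411.04204.
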